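# On Lie bracket representations for distributed optimization: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of writing a vector field in terms of Lie brackets of vector fields that respect a directed communication graph. Michalowsky, Gharesifard and Ebenbauer showed that this is possible for products of functions of reachable states and, on strongly connected graphs, for analytic functions. Their proof combines a path formula, a cancellation condition and a product formula. We replace all three by one step: remove a factor and integrate the factor of an agent that has access to it. Repeating this step gives an explicit bracket of two-agent vector fields, which for a suitable ordering of the agents has the least possible degree.

## 1 INTRODUCTION

Saddle-point dynamics solve convex optimization problems, but they usually require an agent to read states to which it has no access. The approach of [1], [2], [3] writes these dynamics in terms of Lie brackets of locally computable vector fields. The brackets are then approximated using oscillatory inputs [4], [5]. The main result of [1] is that the first step is possible for sums of products of functions, and hence for analytic functions.

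The proof in [1] has four stages:

1. An induction computes nested brackets along a path (Lemma 1).
2. A cancellation condition removes the intermediate agents (Proposition 1).
3. A second induction multiplies factors, using brackets of non-admissible vector fields (Proposition 2).
4. The path brackets are substituted into the product brackets, and the result is applied to a series expansion (Lemma 3).

We know of no simpler proof in the literature. Linear vector fields are treated in [2, Lemma 2] and, for bilinear systems, in [6]. Andrist [7, Theorem 7] generates monomial vector fields in a different setting, and he also first transports a factor and then multiplies by it.

In the present note we show that transport and multiplication need not be separated. A single induction, whose step is one bracket, proves the result. Its ingredients are not new. Antiderivatives are used in [1] on a path with two edges (Example 1) and in the last bracket of Proposition 2. The correspondence between differentiating a factor and attaching a leaf to a tree is classical [8]. Our observation is that this step can be applied at any agent already present in a product, and that no other step is then needed.

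## 2 PRELIMINARIES

### 2.1 Notation

We write $e_i$ for the $i$th unit vector of $\mathbb R^N$ and $\partial_i$ for $\partial/\partial z_i$. The Lie bracket of $\mathcal C^1$ vector fields is $[X,Y]=\frac{\partial Y}{\partial z}X-\frac{\partial X}{\partial z}Y$. For scalar functions $f,g\in\mathcal C^1$ and any indices $i,j$, equal or not, this definition reads

$$
[e_jf,\;e_ig]=e_i\,f\,\partial_jg-e_j\,g\,\partial_if. \tag{1}
$$

The *degree* of an iterated bracket is its number of entries. A single vector field counts as a bracket of degree one.

### 2.2 Basics on graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on the agents $\mathcal V=\{1,\dots,n\}$. If $(j,k)\in\mathcal E$, then $k$ is an *out-neighbor* of $j$, and $j$ can read the state of $k$. An agent is *reachable* from $r$ if it equals $r$ or is the end of a directed path starting at $r$. The graph is *strongly connected* if every agent is reachable from every other.

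A *search order from $r$* is a list $k_0=r,k_1,\dots,k_m$ of distinct agents in which each agent after the first is an out-neighbor of an earlier one. Any set of agents reachable from $r$ is contained in a search order: write down a path from $r$ to each of them, and keep only the first occurrence of every agent.

## 3 PROBLEM SETUP

The problem considered in [1] is to minimize a strictly convex function $F\in\mathcal C^2$ on $\mathbb R^n$ subject to affine constraints $a(x)=0$ and convex $\mathcal C^2$ constraints $c(x)\le0$. The associated saddle-point dynamics are

$$
\begin{aligned}
\dot x&=-\nabla F(x)-\tfrac{\partial a}{\partial x}(x)^\top\nu-\tfrac{\partial c}{\partial x}(x)^\top\lambda,\\
\dot\nu&=a(x),\\
\dot\lambda&=\operatorname{diag}(\lambda)\,c(x).
\end{aligned}\tag{2}
$$

Let $z=(x,\nu,\lambda)\in\mathbb R^N$. Agent $k$ owns $x_k=z_k$ and the multipliers of its constraints. This partitions $\{1,\dots,N\}$ into index sets $\mathcal I(1),\dots,\mathcal I(n)$ with $k\in\mathcal I(k)$. We write $y_k=(z_\ell)_{\ell\in\mathcal I(k)}$ for the state of agent $k$.

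A vector field is *admissible* if the components owned by each agent depend only on the states of that agent and its out-neighbors. As in [1, (13)], we use only admissible vector fields of the form

$$
e_\ell\,f(y_j,y_k),\qquad f\in\mathcal C^1,\quad \ell\in\mathcal I(j),\quad (j,k)\in\mathcal E\ \text{ or }\ j=k.
$$

We call these *edge fields*. The goal is to express other vector fields, in particular the right-hand side of (2), through their Lie brackets.

## 4 MAIN RESULTS

### 4.1 Lie brackets of admissible vector fields

We begin with products. The following statement contains the representation obtained in [1] by combining Propositions 1 and 2 of that paper.

**Proposition 1.** Let $i\in\mathcal I(r)$, let $\mathcal J$ be a set of agents reachable from $r$, and let $\eta_k\in\mathcal C^1$ for $k\in\mathcal J$. Then

$$
\psi(z)=e_i\prod_{k\in\mathcal J}\eta_k(y_k) \tag{3}
$$

is a single iterated Lie bracket of edge fields. •

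*Proof.* By inserting factors equal to $1$, we may assume that $\mathcal J$ consists of the agents of a search order $k_0=r,\dots,k_m$. We use induction on $m$, for all choices of the factors. If $m\le1$, then $\psi$ is an edge field.

If $m\ge2$, the last agent $k=k_m$ is an out-neighbor of an earlier agent $j$. Let $P$ be the product in (3) with $\eta_k$ removed and $\eta_j$ replaced by its integral from $0$ to $z_j$ in the variable $z_j$. This new factor is again a $\mathcal C^1$ function of $y_j$. Since $k\ne r$, we have $\partial_i\eta_k=0$, and (1) gives

$$
[\,e_j\eta_k,\;e_iP\,]=e_i\,\eta_k\,\partial_jP=\psi. \tag{4}
$$

Here $e_j\eta_k$ is an edge field, and $e_iP$ is a bracket of edge fields by the induction hypothesis for $k_0,\dots,k_{m-1}$. ∎

Applying this term by term gives the general result, [1, Lemma 3].

**Theorem 1.** Let $\mathcal G$ be strongly connected, and let $\varphi:\mathbb R^N\to\mathbb R$ be analytic, or merely $\mathcal C^\infty$. Then, for every $i$, the vector field $e_i\varphi$ is a finite or countable sum of Lie brackets of edge fields. The sum converges absolutely and uniformly on compact sets. •

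*Proof.* Expand $\varphi=\sum_\alpha\varphi_\alpha$, with this mode of convergence, into products of smooth functions of one variable. The Taylor series is such an expansion if it converges to $\varphi$ everywhere. Otherwise, use the expansion in Section 7.1. Each $e_i\varphi_\alpha$ has the form (3), and all agents are reachable, so Proposition 1 applies to every term. ∎

**Remark 1.** The proof in [1] expands $\varphi$ into monomials. Section 7.1 is needed only for functions that have no globally convergent power series, such as $1/(1+z_1^2)$. •

**Remark 2.** The induction unfolds into a closed formula. For $s=2,\dots,m$, let $j_s$ be the earlier agent chosen for $k_s$. Obtain $H_k$ by integrating $\eta_k$ in $z_k$ once for each $s$ with $j_s=k$. Then

$$
\psi=\Big[e_{j_m}H_{k_m},\big[\dots,[\,e_{j_2}H_{k_2},\;e_iH_{k_0}H_{k_1}]\dots\big]\Big], \tag{5}
$$

a bracket of degree $m$. Several factors may be integrated here, whereas [1, Proposition 2] integrates only one. The integrals always exist, and polynomial factors give polynomial edge fields. •

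The proof of the main result is now complete. As a complement, we show that a shortest search order gives a bracket of least degree.

**Proposition 2.** Let $\psi\not\equiv0$ have the form (3), where $i\in\mathcal I(r)$, $\mathcal J$ is any set of agents, and $\eta_k$ is nonconstant for every $k\in\mathcal J\setminus\{r\}$. Suppose that $\psi$ is a finite or pointwise convergent sum of brackets of edge fields. Then $\mathcal J$ is contained in a search order $k_0=r,\dots,k_m$ such that one of these brackets has degree at least $m$. •

A proof is given in Section 7.2. In particular, the reachability assumption in Proposition 1 cannot be dropped.

### 4.2 Distributed optimization via Lie brackets

We now recover the conclusion of [1, Section 4.2].

**Corollary 1.** Suppose that $F$ and the components of $c$ are finite sums of products of $\mathcal C^2$ functions of one variable. Expand the right-hand side of (2) accordingly. Suppose that each term depends only on agents reachable from the agent in whose equation it occurs. Then this right-hand side is a finite sum of Lie brackets of admissible vector fields. The reachability condition always holds if $\mathcal G$ is strongly connected. •

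*Proof.* Each term is a unit vector times a product of $\mathcal C^1$ functions of single variables $x_k$ and at most one multiplier. Grouping the factors by agent puts it in the form (3), and Proposition 1 applies. ∎

If $F$ and $c$ are arbitrary analytic or $\mathcal C^\infty$ functions and $\mathcal G$ is strongly connected, Theorem 1 applies to each component of (2) and gives a possibly infinite sum.

## 5 EXAMPLE

Consider the graph of [1, Fig. 2], with edges

$$(1,2),\ (2,3),\ (2,5),\ (3,4),\ (4,5),\ (5,1),$$

and the vector field $e_1\eta_3(x_3)\eta_5(x_5)$. Take the search order $1,2,3,5$. Both $3$ and $5$ are out-neighbors of agent $2$, whose factor $1$ is therefore integrated twice:

$$
\begin{aligned}
e_1\eta_3(x_3)\eta_5(x_5)&=\big[e_2\eta_5(x_5),\;e_1x_2\,\eta_3(x_3)\big]\\
&=\big[e_2\eta_5(x_5),\,[\,e_2\eta_3(x_3),\;e_1\tfrac12x_2^2\,]\big].
\end{aligned}
$$

This bracket has degree three. Propositions 1 and 2 of [1] give degree four, since they use the edge $(1,2)$ once for each factor.

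More generally, suppose that a path with $L$ edges branches at its end into $q$ leaves, each carrying one factor. That construction then has degree $q(L+1)$, while (5) has degree $L+q$.

## 6 CONCLUSIONS AND OUTLOOK

We derived the representation result of [1] by repeating the single step (4), using the same class of admissible vector fields and the same assumptions on the graph. For each product, the construction attains the least degree possible with edge fields. We have not studied how this lower degree affects the oscillatory inputs or the transient behavior of the resulting algorithms.

## 7 APPENDIX

### 7.1 Expansion of a smooth function into products

This is a standard localization argument. It uses the fact that a $\mathcal C^\infty$ function that is $2\pi$-periodic in each variable has absolutely summable Fourier coefficients and equals its Fourier series [9, Chapter VII].

Take a smooth function on $\mathbb R$ that is positive on $(-1,1)$ and zero elsewhere. Divide it by the square root of the sum of the squares of its integer translates, and call the result $\chi$. For $p\in\mathbb Z^N$, let $\chi_p(z)=\prod_\ell\chi(z_\ell-p_\ell)$. Then $0\le\chi_p\le1$ and $\sum_p\chi_p^2=1$, so

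$$
\varphi=\sum_p\chi_p\cdot(\chi_p\varphi).
$$

The function $\chi_p\varphi$ is supported in the interior of the cube $p+[-\pi,\pi]^N$, so it extends from that cube to a smooth periodic function. On the cube it is therefore a series of products of one-variable sines and cosines, with absolutely summable coefficients.

Multiplying this series by $\chi_p$ expands $\chi_p^2\varphi$, on all of $\mathbb R^N$, into products of smooth functions of one variable. A compact set meets the supports of only finitely many $\chi_p$. Hence the combined series converges to $\varphi$ absolutely and uniformly on compact sets. ∎

### 7.2 Proof of Proposition 2

Let $B$ be a bracket of degree $d$. Its entries use at most $d$ edges. Let $R_B(j)$ be the set of agents reachable from $j$ along these edges. Call a vector field *compatible* if, for every $j$, its components in $\mathcal I(j)$ depend only on the states of agents in $R_B(j)$.

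The entries of $B$ are compatible, and brackets preserve compatibility. Indeed, let $X,Y$ be compatible, $u\in\mathcal I(j)$ and $v\in\mathcal I(k)$. The term $X_v\,\partial_vY_u$ vanishes unless $k\in R_B(j)$, and in that case $R_B(k)\subseteq R_B(j)$. The same holds with $X$ and $Y$ exchanged.

Consequently, the component $B_i$ depends only on agents in $R_B(r)$. This set has at most $d+1$ elements and can be listed as a search order from $r$. It remains to show that $\mathcal J\subseteq R_B(r)$ for some bracket $B$ in the sum.

For each $k\in\mathcal J\setminus\{r\}$, choose two values of $y_k$ at which $\eta_k$ differs. Let $\Delta_k$ take the difference of a function at these two values of $y_k$, and let $\Delta$ be the composition of these commuting operators. Since $\psi_i$ is a nonzero product, $\Delta\psi_i\not\equiv0$. On the other hand, $\Delta B_i\equiv0$ whenever $\mathcal J\not\subseteq R_B(r)$.

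The operator $\Delta$ involves only finitely many evaluations, so it commutes with pointwise convergent sums. Hence $\mathcal J\subseteq R_B(r)$ for at least one $B$. ∎
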